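\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{clai}[theo]{Claim}
\newtheorem{defi}[theo]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\epsilon}

\title{Trees of SAT Assignments\\ in Random Boolean Formul\ae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which finite ultrametric spaces can be found, up to an arbitrarily small error in normalized Hamming distance, among the SAT assignments of a random $K$-CNF formula. The spaces have diameter at most $1/3$. They may have any number of points, fixed as the number of variables grows. For large $K$, we prove that each of them is present with high probability up to clause density $(1-o_K(1))2^K\ln K/K$, and that one of them is missing beyond $(1+o_K(1))2^K\ln K/K$. Pairwise distances between solutions of a single formula therefore locate the clustering transition to leading order. The gap found by Daud\'e, M\'ezard, Mora and Zecchina for two solutions lies higher by a factor of order $K/\ln K$. We show that there is a cascade of transitions in between. For each fixed $D\ge2$, the first space with at most $D$ distinct non-zero distances disappears at density $(\frac14+o_K(1))\,2^K\ln K\,\ln_DK/K$, where $\ln_D$ is the $D$-fold logarithm. At density $\kappa2^K\ln K/K$, with $\kappa>1$ fixed, the number of distinct distances needed to see a gap is $\ln^*K+O_\kappa(1)$.
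\end{abstract}

\section{Introduction and outline}

Let $F=F_K(N,N\alpha)$ be the conjunction of $\lfloor N\alpha\rfloor$ independent clauses, each uniform among the $2^K\binom NK$ clauses of width $K$ on $N$ Boolean variables. Its SAT assignments, or solutions, form a subset of $\{0,1\}^N$. The distance $d(\sigma,\tau)$ between two assignments is the \emph{fraction} of variables on which they differ. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$, all other parameters being fixed. We always write
\begin{equation}\label{kappa}
\alpha=\kappa\,\frac{2^K\ln K}{K}.
\end{equation}

For large $K$, solutions exist up to $\alpha\sim2^K\ln2$ \cite{AP}. Their organization changes much earlier, at $\kappa\sim1$. Above this point, most solutions fall into small, well separated groups \cite{ACO}. The reconstruction threshold is located there as well \cite{WYYZ}, and so is the density reached by Coja-Oghlan's algorithm \textsc{Fix} \cite{CO}.

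The first rigorous evidence for clustering in this model came from the distances between solutions \cite{MMZ,DMMZ,ART}. Daud\'e, M\'ezard, Mora and Zecchina \cite{DMMZ} call a formula $x$-satisfiable if it has two solutions at distance close to $x$. They prove that an interval of values of $x$ is missing once $\alpha>(1+\eps)2^{K-1}\ln2$ and $K$ is large. Such a statement involves no definition of clusters and no measure on solutions, and it admits no exceptional solutions. These features later made it the model for the overlap gap property. But, as the conclusion of \cite{DMMZ} points out, it detects nothing in the wide range between $2^K\ln K/K$ and $2^{K-1}\ln2$.

In this paper we determine how much of that range can be seen through distances, when the pair is replaced by the leaves of a tree.

\begin{defi}
A \emph{pattern} is a finite metric space $X$ whose distances satisfy $x_{ab}\le1/3$ and $x_{ac}\le\max(x_{ab},x_{bc})$. Its \emph{depth} is the number of distinct non-zero distances. A family of assignments $(\sigma^a)_{a\in X}$ is an \emph{$\eta$-copy} of $X$ if $|d(\sigma^a,\sigma^b)-x_{ab}|\le\eta$ for all $a,b$. Given $K$ and $\alpha$, the pattern $X$ is
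\begin{itemize}
\item \emph{present} if, for every $\eta>0$, w.h.p. $F$ has an $\eta$-copy of $X$ made of solutions;
\item \emph{forbidden} if, for some $\eta>0$, w.h.p. it has none.
\end{itemize}
\end{defi}

A pattern of depth $D$ is the set of leaves of a tree with $D$ levels, and a pattern with two points corresponds to $x$-satisfiability. Patterns may depend on $K$, but not on $N$. The number of points is not restricted and may be far larger than $2^K$. The value $1/3$ is a convenience. Some bound is needed, since the cube itself has no large family at mutual distance above $1/2$.

Put $\ln_0K=K$ and $\ln_{j+1}K=\ln(\ln_jK)$, and let $\ln^*K$ be the least $j$ such that $\ln_jK\le1$. Our first result describes the point $\kappa=1$ in purely metric terms.

\begin{theo}\label{all}
For every $\eps\in(0,1)$ there exist $K_0$ and $D_0$ such that, for all $K\ge K_0$:
\begin{itemize}
\item[(i)] if $\kappa\le1-\eps$, every pattern is present;
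\item[(ii)] if $\kappa\ge1+\eps$, some pattern of depth at most $\ln^*K+D_0$ and diameter at most $1/\ln K$ is forbidden.
\end{itemize}
\end{theo}

The second result locates the first gap of each given depth.

\begin{theo}\label{depth}
Let $\gamma_1=1/(4\ln2)$, and $\gamma_D=1/4$ for $D\ge2$. For every $\eps\in(0,1)$ there exists $L_0$ such that, for all $K$ and $D\ge1$ with $\ln_DK\ge L_0$:
\begin{itemize}
\item[(i)] if $\kappa\le(1-\eps)\gamma_D\ln_DK$, every pattern of depth at most $D$ is present;
\item[(ii)] if $\kappa\ge(1+\eps)\gamma_D\ln_DK$, some pattern of depth at most $D$ is forbidden.
\end{itemize}
\end{theo}

Thus the first gaps of depth $1,2,3,\dots$ open at
\[
\kappa\sim\frac{\ln K}{4\ln2},\qquad \frac{\ln\ln K}{4},\qquad \frac{\ln\ln\ln K}{4},\qquad\dots
\]
The constant $L_0$ does not depend on $D$, and $\ln_DK$ is large as soon as $\ln^*K-D$ is large. The two theorems therefore give:

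\begin{coro}\label{logstar}
Fix $\kappa>1$. As $K\to\infty$, the least depth of a forbidden pattern is $\ln^*K+O_\kappa(1)$.
\end{coro}

Theorem~\ref{all} also has a computational meaning. A \emph{$\delta$-generator} for $F$ is a map $\Phi$ from finitely many independent fair bits to $\{0,1\}^N$ with two properties. First, with probability at least $1-\delta$, its output is within distance $\delta$ of a solution. Second, there are at most $\delta N^2$ ordered pairs $(i,j)$ such that $\Phi_i$ and $\Phi_j$ depend on a common bit. The \emph{spread} of $\Phi$ is the mean distance between two independent outputs. The map may depend on $F$ in an arbitrary way, so it can be designed with full knowledge of the solutions.

\begin{coro}\label{gen}
Fix $\eps\in(0,1)$ and let $K$ be large enough. If $\kappa\le1-\eps$, then for every $\delta>0$, w.h.p. $F$ has a $\delta$-generator of spread at least $1/3$. If $\kappa\ge1+\eps$, then for some $\delta>0$, w.h.p. $F$ has no $\delta$-generator of spread at least $1/\ln K$.
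\end{coro}

\bigskip
Gaps involving more than two solutions have been studied mainly as obstructions to algorithms. Gamarnik and Sudan \cite{GS} excluded equidistant families in Not-All-Equal $K$-SAT at densities of order $2^K\ln^2K/K$. Equidistant families also serve as a test for dense regions of solutions \cite{BDLZ}. They are the case $D=1$ of Theorem~\ref{depth}, which we include to complete the picture. K{\i}z{\i}lda\u{g} \cite{Kiz} found the threshold for a fixed number of equidistant solutions when $K$ grows at least like $\ln N$, and noted that the absence of a gap for branching structures appears much harder to prove. Bresler and Huang \cite{BH}, building on Wein \cite{Wein}, exhibited a forbidden structure for $\kappa>\kappa^*\approx4.911$. It is defined by the entropy of the joint empirical law of several assignments, rather than by their distances.

Ultrametric obstructions were introduced by Huang and Sellke \cite{HS}. For even mixed $p$-spin glasses, they showed that densely branching trees characterize the energy reached by Lipschitz algorithms, and they expected this characterization to extend to other random optimization problems. Their obstruction was transferred to Max-CSPs of large density in \cite{JMSS}, and thresholds with a given number of levels were studied for the symmetric perceptron in \cite{Sto}. Theorem~\ref{all} proves a geometric form of that expectation for random $K$-SAT, to leading order in $K$: trees of solutions begin to disappear at the density reached by \textsc{Fix}.

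Several tools below are adapted from earlier work. Lemma~\ref{first} is the first moment computation of \cite{BH,Wein}. The factorization in Lemma~\ref{sample} is in the spirit of \cite{BCO}. Balancing weights in the second moment method come from \cite{AP}, although we use different weights. The procedure of Section~\ref{local} is a variant of \textsc{Fix}. Its locality is proved by the increasing-path argument of \cite{NO,GS}, and it is run on tree-correlated inputs as in \cite{HS}.

Section~\ref{upper} proves part (ii) of both theorems. Its main point is that each additional level exponentiates the excess of constraints over entropy. Section~\ref{lower} proves Theorem~\ref{depth}(i), by cutting a pattern at a level where the distance drops to its logarithm. Section~\ref{local} proves Theorem~\ref{all}(i) and Corollary~\ref{gen}. Section~\ref{disc} discusses the results.

Throughout, $\ell=\ln K$ and $\rho=2^{-K}\alpha=\kappa\ell/K$. We write $H$ for entropy, $H_2(t)=-t\ln t-(1-t)\ln(1-t)\le t\ln(e/t)$, and $q=1-p$. Adding clauses only removes solutions. We may therefore assume in each proof that $\eps\le1/5$ and that $\kappa$ equals the stated bound.

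\section{Upper bound: the first moment method}\label{upper}

We do not count copies of a pattern directly. We show that every copy contains a list of assignments which is unlikely to consist of solutions.

\subsection{Lists of assignments}

Let $A=(\sigma^1,\dots,\sigma^n)$ be a list of assignments, repetitions being allowed. Let $I=(i_1,\dots,i_K)$ consist of independent uniform variables. Denote by $C(A)$ the expected number of distinct words among the restrictions $\sigma^1_I,\dots,\sigma^n_I$. For a uniform variable $i$, let $\xi=(\sigma^1_i\oplus\sigma^j_i)_{j\le n}$. Define
\[
h(A)=\frac K\ell H(\xi),\qquad W(A)=\kappa\,C(A)-h(A).
\]

\begin{lema}\label{first}
For each fixed $n$, w.h.p. every list of at most $n$ solutions has $W(A)<K/\ell$.
\end{lema}

\begin{proof}
The law of $\xi$ determines $C(A)$ and takes polynomially many values. At most $2^Ne^{NH(\xi)}$ lists have a given law. A random clause is violated by some member of $A$ with probability $2^{-K}C(A)+O(1/N)$. Hence the expected number of lists of solutions with this law is at most $\exp\{N[\ln2-\ell W(A)/K]+O(1)\}$. This is exponentially small when $W(A)\ge K/\ell$.
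\end{proof}

\begin{defi}
Given $K$ and $\kappa$, a pattern is \emph{$w$-heavy} if its diameter is at most $w/(4K)$ and if, for some $\eta>0$ independent of $N$, each of its $\eta$-copies contains a list $A$ of length at most $e^{w/16}$ with $W(A)\ge w$.
\end{defi}

This is a deterministic property, which does not involve the formula.

\begin{lema}\label{amplify}
Let $0\le j\le\ln^*K$, and let $X$ be a $w$-heavy pattern of depth $D$ with $w\ge\max(200,\kappa,32\ln_jK)$. Then some pattern of depth at most $D+j$ and diameter at most $\max(\operatorname{diam}X,1/\ell)$ is forbidden.
\end{lema}

\begin{proof}
If $w\ge K/\ell$, then $X$ is forbidden by Lemma~\ref{first}. This covers the case $j=0$. Otherwise, let $X'$ consist of $m=\lfloor e^{w/16}\rfloor$ disjoint replicas of $X$, with distance $w/(3K)<1/(3\ell)$ between points of different replicas. This is a pattern of depth $D+1$.

Take an $\eta$-copy of $X'$ with $\eta$ small. In the $r$-th replica choose a list $A_r$ as in the definition, and let $A$ be the concatenation of $A_1,\dots,A_m$. Its length is at most $e^{w/8}$. Members of different lists are at a distance between $w/(4K)$ and $w/(2K)$, so they agree on $I$ with probability at most $e^{-w/4}$. There are at most $e^{w/4}$ such pairs, whence
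\[
C(A)\ge\sum_rC(A_r)-1.
\]
The vector $\xi$ of $A$ is determined by those of the $A_r$ and by the $m-1$ bits which compare their first members with that of $A_1$. Each of these bits has entropy at most $H_2(w/2K)\le w\ell/(2K)$. Thus $h(A)\le\sum_rh(A_r)+mw/2$, and
\[
W(A)\ge mw/2-\kappa\ge w':=e^{w/16}.
\]
Since $w'\ge2w$, the pattern $X'$ is $w'$-heavy. Finally $w'\ge32e^{w/32}\ge32\ln_{j-1}K$, and we conclude by induction on $j$.
\end{proof}

\subsection{Sampling from nearly equidistant families}

Let $\mu$ be a probability measure on $\{0,1\}^N$. We call it \emph{$\eta$-flat} if the distance between two independent samples has variance at most $\eta$. Let $p$ be the random variable $\min\{\mu(\sigma_i=0),\mu(\sigma_i=1)\}$, where $i$ is uniform, and put
\[
c=K\,\E[pq].
\]
The mean distance between two samples is $2c/K$.

Let $p_1,\dots,p_K$ be independent copies of $p$, and let $\pi$ be the product of the Bernoulli laws with these means. Denote by $C_n$ the expected number of distinct words among $n$ independent samples from $\pi$. The expectation includes the choice of the $p_j$. Let also $\zeta_1,\dots,\zeta_n$ be Bernoulli bits of mean $p$, independent given $p$, and put $h_n=(K/\ell)H\bigl((\zeta_1\oplus\zeta_j)_{j\le n}\bigr)$.

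\begin{lema}\label{sample}
Given $K,\kappa,n$, there is $\eta>0$ such that the support of every $\eta$-flat measure contains a list $A$ of length $n$ with $W(A)\ge\kappa C_n-h_n-1$.
\end{lema}

\begin{proof}
Let $A$ consist of $n$ independent samples from $\mu$. By concavity of the entropy, $\E h(A)\le h_n$.

To estimate $\E C(A)$, write $2\sigma_i-1=m_i+y_i$, where $y$ is centered with covariance matrix $\Gamma$. For two independent samples,
\[
N(1-2d(\sigma,\sigma'))=m\cdot m+m\cdot(y+y')+y\cdot y',
\]
and the last two terms are uncorrelated. Hence $\operatorname{tr}\Gamma^2=\E(y\cdot y')^2\le4N^2\eta$, and the operator norm of $\Gamma$ is at most $2N\sqrt\eta$. For any event $B$, the vector $u=\E[y\mathbf 1_B]$ satisfies $|u|^2=\E[(u\cdot y)\mathbf 1_B]\le(u\cdot\Gamma u)^{1/2}$. It follows that $N^{-1}\sum_iu_i^2\le2\sqrt\eta$.

Apply this to the events which prescribe $\sigma_{i_1},\dots,\sigma_{i_{j-1}}$, for $j=2,\dots,K$. On average over $I$, the law of $\sigma_I$ is then within total variation $O_K(\eta^{1/4})$ of the product of its marginals. So $\E C(A)\ge C_n-O_{K,n}(\eta^{1/4})$, and some outcome of $A$ has the required property.
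\end{proof}

For $j\ge2$, define
\[
f_j=K\,\E[pq^{j-1}+qp^{j-1}],\qquad \Lambda_n=K\,\E[1-p^n-q^n]=\sum_{j=2}^nf_j .
\]
The sequence $f_j$ is non-increasing, with $f_2=2c$ and $f_3=c$.

\begin{clai}\label{est}
Let $\widetilde C_n=\E\sum_{s\in\{0,1\}^K}\min(1,n\pi(s))$. For $0<\theta\le1$ and $1\le r\le n$,
\begin{gather}
\tfrac12\widetilde C_n\le C_n\le\widetilde C_n,\label{e1}\\
C_n\ge n\Bigl(1-n^\theta\exp\bigl\{-K\,\E[1-p^{1+\theta}-q^{1+\theta}]\bigr\}\Bigr),\label{e2}\\
\Lambda_n\le\Lambda_r+(1+f_{r+1})\,C_n,\label{e3}\\
h_n\le\Lambda_n+\bigl(1+2cn\ln(2n)\bigr)/\ell .\label{e4}
\end{gather}
\end{clai}

\begin{proof}
Eq.~\eqref{e1} follows from $C_n=\E\sum_s[1-(1-\pi(s))^n]$. A given sample coincides with another one with probability at most
\[
\E\sum_s\pi(s)\min(1,n\pi(s))\le n^\theta\bigl(\E[p^{1+\theta}+q^{1+\theta}]\bigr)^K,
\]
which gives \eqref{e2}.

The $j$-th sample is new if, in some coordinate, it differs from all the earlier ones. This has probability $1-(1-f_j/K)^K\ge f_j/(1+f_j)$. Summing over $r<j\le n$ gives \eqref{e3}.

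Finally, let $\xi=(\zeta_1\oplus\zeta_j)_j$ and let $|\xi|$ be its number of ones. Then $\Pb(\xi\ne0)=\Lambda_n/K$ and $\E|\xi|\le2cn/K$. Since $\sum_{\xi\ne0}(2n)^{-|\xi|}<1$, Gibbs' inequality yields $H(\xi)\le H_2(\Lambda_n/K)+\ln(2n)\E|\xi|$. Moreover $KH_2(\Lambda_n/K)\le\Lambda_n\ell+\Lambda_n\ln(e/\Lambda_n)\le\Lambda_n\ell+1$. This proves \eqref{e4}.
\end{proof}

The uniform measure on a subcube of dimension $4cN/K$ produces about $e^{4c}$ words. The next lemma shows that no other choice of marginals produces substantially fewer. This is the origin of the constant $1/4$.

\begin{lema}\label{four}
Let $0<\delta<1/10$. If $c$ is large enough in terms of $\delta$, if $c^2\le K$, and if $n=\lceil e^{6c}\rceil$, then $C_n\ge e^{(4-5\delta)c}$.
\end{lema}

\begin{proof}
Put $\theta=\delta/20$ and $p_0=2^{-1/\theta}$. For $p\le p_0$ we have $1-p^{1+\theta}-q^{1+\theta}\ge p/2$. If $K\E[pq;p\le p_0]\ge\delta c$, Eq.~\eqref{e2} gives $C_n\ge n/2$ and we are done.

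Suppose the contrary. Let $g(p)=2p(1-\ln2p)$, with $g(0)=0$. Since $g(p)\ge4pq$, we have $K\E[g(p);p>p_0]\ge G:=4(1-\delta)c$. Replace $p$ by $0$ whenever $p\le p_0$, and also with a suitable independent probability otherwise, so that $K\E g(p)=G$. This amounts to ignoring some coordinates, and can only decrease $C_n$. Now $\Pb(p>0)=O(c/K)$, where implied constants depend on $\delta$ only.

Under a new measure $\mathbf Q$, let the pairs $(p_j,s_j)$, $j\le K$, be independent with law $\Pb(dp)(2p)^s/Z$. Here $s\in\{0,1\}$, $0^0=1$, and $Z=1+2\E p=1+O(c/K)$. Put
\[
Y=\sum_{j:\,s_j=1}\ln\frac1{2p_j},\qquad S=-\ln\pi(s).
\]
Both are sums of independent bounded terms which vanish when $p_j=0$. Their variances under $\mathbf Q$ are therefore $O(c)$. For the means, $K\ln Z+\E_{\mathbf Q}Y=G+O(1)$. Using $\ln(1/q)\le2p\ln2$, we also get
\[
\E_{\mathbf Q}S\le K\,\E[2p\ln(1/p)+\ln(1/q)]\le(2\ln2)\,G\le5.6\,c .
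\]
By Chebyshev's inequality,
\[
\widetilde C_n\ge\E\,\#\{s:\pi(s)\ge e^{-6c}\}=Z^K\,\E_{\mathbf Q}[e^Y;S\le6c]\ge e^{G-O(\sqrt c)} .
\]
Eq.~\eqref{e1} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{depth}(ii)}

Write $L=\ln_DK$, so that $\kappa=(1+\eps)\gamma_DL$, and put $c_*=(1+\eps/2)\gamma_DL$. Let $X$ consist of $m$ points at mutual distance $2c_*/K$. If $m$ is large and $\eta$ is small, both depending on $K$, the uniform measure on an $\eta$-copy of $X$ is as flat as we wish and has $|c-c_*|\le1$. So Lemma~\ref{sample} applies to it.

\medskip\noindent\emph{The case $D\ge2$.} Take $n=\lceil e^{6c}\rceil$. For $L$ large, Lemma~\ref{four} with $\delta=\eps/10$ gives $C_n\ge e^{(1+\eps/3)L}$. Moreover $\ell\ge e^L\ge e^{3c}$. By \eqref{e3} with $r=2$, and by \eqref{e4}, every $\eta$-copy contains a list of length $n$ with
\[
W(A)\ge(\kappa-1-c)\,C_n-O(L^2e^L)\ge w:=e^{(1+\eps/4)L}.
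\]
Thus $X$ is $w$-heavy. Since $w\ge\max(200,\kappa,32\ln_{D-1}K)$, Lemma~\ref{amplify} provides a forbidden pattern of depth at most $D$.

\medskip\noindent\emph{The case $D=1$.} Take $n=K$. For $0<\theta\le1$, the function $u(t)=(1-(1-t)^\theta)/t$ is a power series with non-negative coefficients, hence is convex. Therefore
\[
1-p^{1+\theta}-q^{1+\theta}=pq\,[u(p)+u(q)]\ge4(1-2^{-\theta})\,pq .
\]
Choose $\theta$ so small that $(1+\eps/2)(1-2^{-\theta})>\theta\ln2$. Then \eqref{e2} gives $C_K=(1-o_K(1))K$.

To bound $h_K$, condition on whether $p>\ell^{-1/2}$. This event has probability at most $2c\sqrt\ell/K$, and $\E[p;p\le\ell^{-1/2}]\le(1+o_K(1))c/K$. Each $\zeta_j$ thus has conditional entropy at most $(1+o_K(1))c\ell/K$, so that $h_K\le K/\ell+(1+o_K(1))cK$. It follows that $\kappa C_K-h_K-1\ge K/\ell$ for large $K$. By Lemmas~\ref{sample} and~\ref{first}, $X$ is forbidden.\qed

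\subsection{Proof of Theorem \ref{all}(ii)}

Let $\kappa=1+\eps$. We use a bounded number of closely spaced levels to construct a heavy pattern. Fix an integer $n$, large in terms of $\eps$, and let $K$ be large in terms of $n$. Let $X$ be the set of leaves of the complete $m$-ary tree of height $n^3$. Two leaves whose last common ancestor has height $j$ are at distance $2j/(n^2K)$.

Consider an $\eta$-copy of $X$. For a vertex $v$ of height $j$, let $\mu_v$ be the uniform measure on the assignments below $v$, with parameters $c(v)$ and $\Lambda_n(v)$. If $m$ is large and $\eta$ is small, all these measures are as flat as we wish, and $|c(v)-j/n^2|\le1/(2n^2)$.

The marginals of $\mu_v$ are the averages of those of its children $v'$. The function $1-p^n-q^n-\frac12n^2pq$ is convex on $[0,1]$. By Jensen's inequality,
\[
\Lambda_n(v)\le\max_{v'}\Bigl\{\Lambda_n(v')+\tfrac12n^2\bigl(c(v)-c(v')\bigr)\Bigr\}\le\max_{v'}\Lambda_n(v')+1 .
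\]
Now $\Lambda_n$ vanishes at the leaves, and at the root it is at least $2c\ge n$. A lowest vertex with $\Lambda_n\ge\eps n/2$ therefore satisfies
\[
\eps n/2\le\Lambda_n\le\eps n/2+1 .
\]
We work with the measure at this vertex. It has $c\le\Lambda_n/2\le n$ and $f_{n+1}\le\Lambda_n/(n-1)\le2\eps/3$. Apply Lemma~\ref{sample}, Eq.~\eqref{e4} and Eq.~\eqref{e3} to lists of length $n^2$, with $r=n$. For $K$ large we obtain a list such that
\begin{equation}\label{seed}
W(A)\ge\frac\eps3\,C_{n^2}-n-2 .
\end{equation}

It remains to show that $C_{n^2}$ is much larger than $n$. Let primes denote the quantities defined with $\lfloor K/2\rfloor$ coordinates in place of $K$. Since $\min(1,ab)\ge\min(1,a)\min(1,b)$, Eq.~\eqref{e1} gives $C_{n^2}\ge\frac12(C'_n)^2$. We have $c/3\le c'\le c/2$ and $\Lambda'_n\ge\Lambda_n/3$. If $c\ge3\ln n$, then \eqref{e2} with $\theta=1$ gives $C'_n\ge n/2$. Otherwise \eqref{e3} with $r=1$ gives
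\[
C'_n\ge\frac{\Lambda'_n}{1+2c'}\ge\frac{\eps n}{6(1+3\ln n)} .
\]
In both cases \eqref{seed} yields $W(A)\ge n^{3/2}$ when $n$ is large.

Hence $X$, whose diameter is $2n/K$, is $n^{3/2}$-heavy. Lemma~\ref{amplify} with $j=\ln^*K$ proves the result, with $D_0=n^3$.\qed

\section{Lower bound: the second moment method}\label{lower}

From now on, an auxiliary ultrametric may vanish between distinct points. Applying to an ultrametric a non-decreasing function which vanishes at $0$ gives another one. We first recall that there is no obstruction in the cube itself.

\begin{lema}\label{cube}
Let $(x_{ab})$ be a finite ultrametric bounded by $1/2$. There are random fair bits $\zeta^a$ such that $\Pb(\zeta^a\ne\zeta^b)=x_{ab}$. In particular, $\{0,1\}^n$ contains an $\eta$-copy of it for all large $n$.
\end{lema}

\begin{proof}
Draw $t$ uniformly in $[0,1/2]$, and give an independent fair bit to each class of the equivalence relation $x_{ab}\le t$. For the second assertion, repeat this independently in each coordinate.
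\end{proof}

\subsection{Patterns without small distances}

We need formulas with several clause widths. A \emph{Poisson formula} on $n$ variables has, independently for each $k$ in a fixed finite set, a Poisson number of clauses of width $k$, with mean $2^k\rho_kn$. All literals are independent and uniform. The \emph{load} of the formula is $\sum_k\rho_k$.

\begin{prop}\label{second}
For every $\delta>0$ there exists $b_0$ with the following property. Let $0<x\le1/2$. Consider a Poisson formula whose widths are at least $b_0/x$ and whose load is at most $(1-\delta)\frac x2\ln\frac1x$. Then, for every finite ultrametric with all non-zero distances in $[x,1/2]$ and every $\eta>0$, w.h.p. the solutions contain an $\eta$-copy of it.
\end{prop}

The number of points plays no role in this statement. The reason is that we apply the second moment method to a single solution, placed on a sphere with a prescribed center.

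\begin{proof}
Define $p\le1/2$ by $x=2pq$, so that $x/2\le p\le x$. Put $g=pq\ln(1/p)\ge\frac x2\ln\frac1x$. Rounding $p$ down by $O(1/n)$, we treat $pn$ as an integer. Let $\Sigma$ be the set of assignments with exactly $pn$ ones.

\medskip\noindent\emph{The weights.} A clause of width $k$ is specified by its variables $I$ and by the word $s\in\{0,1\}^k$ that it excludes. Split the $k$ positions into three nearly equal blocks $B_1,B_2,B_3$. Let $a_j$ be the probability of the word $s_{B_j}$ under independent Bernoulli bits of mean $p$. Then $a_j\le q^{\lfloor k/3\rfloor}\le a:=e^{-b_0/12}$. For $y\in\{0,1\}^k$, define
\[
\varphi_s(y)=\prod_{j=1}^3\frac{\mathbf 1\{y_{B_j}=s_{B_j}\}-a_j}{1-a_j}.
\]
For $b_0$ large, $|\varphi_s|\le1$, and $\varphi_s(s)=1$. Hence the weight
\[
w(\sigma)=\prod_{(I,s)}\bigl(1-\varphi_s(\sigma_I)\bigr),
\]
where the product runs over the clauses, is non-negative and vanishes unless $\sigma$ is a solution. Let $Z$ be the average of $w$ over $\Sigma$.

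\medskip\noindent\emph{The moments.} For $\sigma\in\Sigma$ and random $I$, the three factors of $\varphi_s(\sigma_I)$ are independent and centered, with variances $a_j/(1-a_j)$. Thus $\E w(\sigma)=1$. For $\sigma,\tau\in\Sigma$, let
\[
\theta=\frac1{npq}\sum_i(\sigma_i-p)(\tau_i-p).
\]
Expand a centered function of a block in the orthonormal basis formed by products of the $(y_i-p)/\sqrt{pq}$. The component of degree $r\ge1$ has correlation $\theta^r$ between $\sigma_I$ and $\tau_I$. So the covariance of the function is at most $|\theta|$ times its variance, in absolute value. Since $\sum_sa_1a_2a_3=1$, we get
\[
\sum_s\bigl|\E_I\,\varphi_s(\sigma_I)\varphi_s(\tau_I)\bigr|\le(1-a)^{-3}|\theta|^3 .
\]
The number of clauses being Poisson, it follows for $b_0$ large that
\begin{equation}\label{mom}
\E\,w(\sigma)w(\tau)=\exp\Bigl\{n\sum_k\rho_k\sum_s\E_I\,\varphi_s(\sigma_I)\varphi_s(\tau_I)\Bigr\}\le e^{(1-\delta/2)gn|\theta|^3}.
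\end{equation}

Let now $\sigma,\tau$ be independent and uniform in $\Sigma$. Their number of common ones is $pn(p+q\theta)$, and it is hypergeometric. Hoeffding's inequality \cite[Theorem~1 and Section~6]{Hoe} states that the mean of $m$ draws, with or without replacement, from a $0$--$1$ population of mean $p\le1/2$ deviates from $p$ by at least $u$ with probability at most $2\exp\{-mu^2\ln(q/p)/(q-p)\}$. The ratio is read as $2$ when $p=1/2$. We have $q\ln(q/p)/(q-p)\ge\ln(1/p)$, because $p\ln(1/p)\ge q\ln(1/q)$. Therefore
\[
\Pb(|\theta|\ge t)\le2e^{-gnt^2}.
\]
As $|\theta|\le1$, the right-hand side of \eqref{mom} is uniformly integrable. It also tends to $1$ in probability. Consequently $\E Z^2\to1$ and $\E[w(\sigma)w(\tau)\theta^2]\to0$.

It follows that $Z\to1$ in probability. Let $\mu$ be the probability measure on $\Sigma$ proportional to $w$. It is w.h.p. well defined, it is supported on solutions, and $\E_{\mu\otimes\mu}\theta^2\to0$ in probability.

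\medskip\noindent\emph{Placing the points.} We pass to spins $\pm1$. By the sign symmetry of the formula, the same construction gives a measure $\mu_z$ around any fixed center $z\in\{-1,1\}^n$. Write a sample of $\mu_z$ as $(1-2p)z+y$. Then $|y|^2\le n$, and two samples have $y\cdot y'=4npq\theta$. The matrix $\Gamma=\E_{\mu_z}yy^{T}$ satisfies $\operatorname{tr}\Gamma^2=\E(y\cdot y')^2$. So w.h.p. its operator norm is $o(n)$, that is,
\begin{equation}\label{orth}
\sup_{|u|^2\le n}\E_{\mu_z}(y\cdot u)^2=o(n^2).
\end{equation}

Identify the points at distance zero. By Lemma~\ref{cube}, choose deterministic centers $z^a$ whose distances tend to $(x_{ab}-x)/(1-2x)$ for $a\ne b$. If $x=1/2$, any centers will do. Given the formula, sample $\sigma^a$ from $\mu_{z^a}$, independently for each $a$. By \eqref{orth} and the identity $(1-2p)^2=1-2x$, w.h.p.
\[
\sigma^a\cdot\sigma^b=(1-2p)^2\,z^a\cdot z^b+o(n)=(1-2x_{ab})n+o(n)\qquad(a\ne b).
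\]
This is the required copy.
\end{proof}

With $x=1/2$, the proposition shows in particular that a Poisson formula with large widths and load at most $1/10$ is satisfiable w.h.p.

\subsection{Proof of Theorem \ref{depth}(i)}

The formula $F_K(N,N\alpha)$ can be coupled so as to be w.h.p. contained in a Poisson formula of width $K$ and any larger density. Indeed, the latter has $O(1)$ clauses with a repeated variable on average. Since $\eps$ is arbitrary, we may take $F$ to be a Poisson formula of load $\rho$. All estimates below hold once $\ln_DK$ is large in terms of $\eps$.

\medskip\noindent\emph{The case $D\ge2$.} Let $b_1/K>\dots>b_r/K$ be the non-zero distances of the pattern, with $r\le D$. Put
\[
t_j=\tfrac12(1-\eps/2)\ln_jK\qquad(1\le j\le D).
\]
Let $j\le r$ be the largest index such that $b_j>t_j$, and let $j=0$ if there is none.

Suppose that $j=r$. Then all non-zero distances exceed $x=t_D/K$. Moreover
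\[
\rho=\frac{(1-\eps)\,\ell\ln_DK}{4K}\le\Bigl(1-\frac\eps4\Bigr)\frac x2\ln\frac1x ,
\]
so Proposition~\ref{second} applies directly.

Suppose that $j<r$. We realize the distances up to $y=b_{j+1}/K\le t_{j+1}/K$ on a block of free variables. Let $u=(1-\eps/4)\ln_{j+1}K$ and $v=u/K$, and let $U$ be the set of the first $\lfloor vN\rfloor$ variables. Split $F$ into two Poisson formulas:
\begin{itemize}
\item $F'$ consists of the clauses with at most $K/2$ literals in $U$, these literals being deleted;
\item $F''$ consists of the other clauses, their literals outside $U$ being deleted.
\end{itemize}
A solution of $F'$ and a solution of $F''$ together satisfy $F$.

The mean number of clauses of $F''$ is at most $\alpha N2^Kv^{K/2}\le vN/K^3$. So w.h.p. $F''$ is satisfiable and involves fewer than $vN/K$ variables. Its solutions then contain a subcube of dimension $\lfloor2yN\rfloor$. By Lemma~\ref{cube}, this subcube contains points which differ in $(\min(x_{ab},y)+o(1))N$ places.

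It remains to find the ultrametric $(x_{ab}-y)_+/(1-v)$, which is bounded by $1/2$, among the solutions of $F'$. The widths of $F'$ are at least $K/2$. Each deleted literal doubles the contribution of a clause to the load, so the load of $F'$ is at most
\[
\frac{\rho(1+v)^K}{1-v}\le2\rho e^u\le\frac{2\ell}K\,(\ln_{j+1}K)\,(\ln_jK)^{1-\eps/4}.
\]
Here we used $\kappa\le\ln_DK\le\ln_{j+1}K$. If $j=0$, this load is small and a single solution is all we need. If $j\ge1$, the non-zero distances to be realized are at least $(t_j-t_{j+1})/K\ge x:=(\ln_jK)/(5K)$, and the load is at most $\frac x4\ln\frac1x$. In both cases Proposition~\ref{second} concludes.

\medskip\noindent\emph{The case $D=1$.} Let $b/K$ be the only non-zero distance, and put $t=\frac12(1-\eps/2)\log_2K$. If $b\ge t$, apply Proposition~\ref{second} with $x=t/K$.

Otherwise let $U$ be a block of $\lfloor vN\rfloor$ variables with $v=2b/K$, and put $k_0=(1-\eps/4)\log_2K$. Form $F'$ from the clauses with at most $k_0$ literals in $U$, deleting these literals. Its load is at most $2\rho2^{k_0}\le2\ell^2K^{-\eps/4}$, so w.h.p. it has a solution. Fix one as a function of $F'$.

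The other clauses are independent of $F'$. Those which this solution does not satisfy leave on $U$ a Poisson formula with widths above $k_0$. Up to $o(1)$, its load is
\[
\frac\rho v\,\Pb\bigl(\mathrm{Bin}(K,v)>k_0\bigr)\le\rho K\,\Pb\bigl(\mathrm{Bin}(K,2t/K)>k_0-1\bigr).
\]
By Chernoff's bound this is at most $\ell^2K^{-\Omega_\eps(1)}$. Proposition~\ref{second} with $x=1/2$ gives as many solutions of this formula as we need, any two of which differ on about half of $U$. They extend to solutions of $F$ at mutual distance close to $b/K$.\qed

\section{Proof of Theorem \ref{all}(i)}\label{local}

When the depth is unrestricted, there may be no level at which to cut the pattern. We construct a generator instead.

\subsection{Main steps}

\begin{lema}\label{gentree}
For every pattern $X$ and every $\eta>0$ there is $\delta>0$ with the following property. Any formula which has a $\delta$-generator of spread at least $\operatorname{diam}X$ has an $\eta$-copy of $X$ made of solutions.
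\end{lema}

\begin{proof}
Let $z,z'$ be uniform inputs which differ in each bit independently with probability $t$. The distance $d(\Phi(z),\Phi(z'))$ has variance at most $\delta$. Its mean $\phi(t)$ is continuous in $t$, with $\phi(0)=0$, and $\phi(1/2)$ is the spread. For $0\le x\le\operatorname{diam}X$, let $t(x)\le1/2$ be the least root of $\phi(t)=x$. This function is non-decreasing, so $(t(x_{ab}))$ is an ultrametric.

Draw inputs $(z^a)$ by applying Lemma~\ref{cube} to this ultrametric, independently in each bit. Except with probability $|X|\delta+4|X|^2\delta/\eta^2$, the outputs $\Phi(z^a)$ form an $\eta/2$-copy of $X$ and each is within $\delta$ of a solution. For $\delta$ small, these solutions form an $\eta$-copy.
\end{proof}

\begin{prop}\label{exists}
Let $\kappa=1-\eps$, with $K$ large in terms of $\eps$. For every $\delta>0$, w.h.p. $F$ has a $\delta$-generator of spread at least $1/3$.
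\end{prop}

These two statements give Theorem~\ref{all}(i) and the first half of Corollary~\ref{gen}. The second half follows from Lemma~\ref{gentree}, applied to the pattern of Theorem~\ref{all}(ii).

A generator for a formula is also one for its subformulas. To prove the proposition we may therefore let each possible clause belong to $F$ independently, with probability $\lambda=\rho N/\binom NK$. Note that $\lambda\binom{N-1}{K-1}=\kappa\ell$. Put
\[
k=\lceil K^{1-\eps/4}\rceil,\qquad y=\exp(-K^{\eps/3}),\qquad\beta=\exp(-K^{\eps/2}).
\]

\subsection{A repair procedure}

The procedure starts from an assignment $z$ and modifies it. Along the way, variables may be \emph{tested}, \emph{scheduled} for release, and \emph{released}. The value of a released variable is decided only at the end. A variable is \emph{fresh} as long as it has been neither tested nor scheduled. A literal is \emph{secure} if it is currently true and its variable is not released. For an unreleased variable $v$, let $Q(v)$ be the current set of all possible clauses, in $F$ or not, whose only secure literal is on $v$.

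A clause is \emph{treated} as follows.
\begin{itemize}
\item If it has at least $k$ fresh variables, test the first $k$. A variable $v$ \emph{passes} if $Q(v)\cap F=\emptyset$. We write $Q^0(v)$ for the set $Q(v)$ at the time of the test, and $Q^0(v)=\emptyset$ if $v$ is never tested.
\item If some of them pass, flip the first that does. The $k$ tested variables are its \emph{team}.
\item In all other cases the clause \emph{fails}. Schedule its first $k$ variables, together with the team of each of these that has been flipped. No variable is scheduled twice.
\end{itemize}
The procedure runs in rounds, each made of steps. Within a step, clauses are treated in lexicographic order.
\begin{itemize}
\item Round $0$ has one step for each $v=1,\dots,N$. It \emph{exposes} the clauses of $F$ violated by $z$ whose smallest variable is $v$, and treats all of them.
\item Round $g\ge1$ has one step for each variable $v$ scheduled in round $g-1$, in increasing order. It exposes the clauses of $F$ in $Q(v)\cup Q^0(v)$ which were not exposed before, releases $v$, and treats all these clauses.
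\end{itemize}
The rounds end when all scheduled variables have been released. A clause of $F$ with no secure literal is then called \emph{residual}.

\begin{clai}\label{resid}
Every residual clause contains at least $k$ released variables.
\end{clai}

The \emph{list} of a residual clause consists of its first $k$ released variables. We finish by successive \emph{sweeps}. In a sweep, every clause whose list has a variable lying in no other remaining list is removed, and the first such variable is set so as to satisfy it. No variable is set twice, and secure literals are not affected. If all residual clauses are eventually removed, we obtain a solution $\sigma(z)$.

\begin{clai}\label{subcrit}
For each fixed $z$ there is an event $\mathcal G$ of probability $1-o(1)$, uniformly in $z$, on which at most $yN$ variables are released and at most $N/1000$ cease to be fresh. The number $T_g$ of steps in round $g$ satisfies $\E[T_g;\mathcal G]\le\beta^gN$.
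\end{clai}

\begin{clai}\label{expand}
W.h.p. $F$ has the following property. Whenever at most $yN$ variables are released, there are at most $N$ residual clauses, and each sweep removes at least a third of those which remain.
\end{clai}

Join two variables when they share a clause of $F$, and let $B_r(v)$ be the ball of radius $r$ around $v$ in this graph.

\begin{clai}\label{graph}
There is $C=C(K)$ such that $\E\sum_v|B_r(v)|^2\le NC^r$ for all $r\ge1$. Moreover, let $m=\lceil2\ln N/\ln\ln N\rceil$. W.h.p., every sequence $v_1<\dots<v_t$ with $v_{i+1}\in B_4(v_i)$ for all $i$ satisfies $v_t\in B_{4m}(v_1)$.
\end{clai}

The four claims are proved in Section~\ref{details}.

\begin{proof}[Proof of Proposition \ref{exists}]
Let $R=\lfloor(\ln\ln N)^{1/4}\rfloor$ and $G=R^2$. Define $\Phi(z)$ by stopping the procedure after round $G$ and performing $R$ sweeps. In these sweeps, clauses with fewer than $k$ released variables are ignored. Let $z$ be uniform.

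\medskip\noindent\emph{The output is close to a solution.} By Claims~\ref{resid}--\ref{expand}, w.h.p. $\sigma(z)$ is a solution and $d(\sigma(z),z)\le1/1000$. Let $\Delta$ be the set of variables at which a step takes place after round $G$. By Claim~\ref{subcrit}, w.h.p. $|\Delta|\le\beta^{G/2}N$. The later steps flip or release only variables within graph distance $1$ of $\Delta$. The effect of $R$ sweeps on a variable depends only on the values and released variables within graph distance $R+1$ of it. Hence w.h.p.
\[
N\,d(\Phi(z),\sigma(z))\le\Bigl(\frac23\Bigr)^RN+\sum_{v\in\Delta}|B_{R+2}(v)| .
\]
By the Cauchy--Schwarz inequality and Claim~\ref{graph}, the last sum is w.h.p. at most $N\beta^{G/4}e^{O(R)}=o(N)$.

By Markov's inequality, w.h.p. over $F$, these conclusions hold with probability $1-o(1)$ over $z$. In particular the spread is at least $1/2-2/1000-o(1)>1/3$.

\medskip\noindent\emph{The output is local.} Store at each variable $v$ its value and status, the round in which it was scheduled, its team, the set $Q^0(v)\cap F$, and the exposed clauses containing it. A step at $v$ reads and writes only data stored in $B_2(v)$. A round may be viewed as performing a step, possibly void, at $v=1,\dots,N$ in this order. Within a round, information therefore travels only along the increasing sequences of Claim~\ref{graph}, over a graph distance at most $4m+4$.

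So w.h.p. $\Phi_v$ depends only on the restriction of $z$ to $B_r(v)$, where $r=O(Gm)=o(\ln N)$. The number of pairs of outputs which depend on a common bit is at most $\sum_v|B_{2r}(v)|$. By Claim~\ref{graph} this is w.h.p. $N^{1+o(1)}$.
\end{proof}

\subsection{Detailed proofs}\label{details}

\begin{proof}[Proof of Claim \ref{resid}]
A fresh variable has kept its initial value, and its true literal has always been secure. Hence its literal in an exposed clause is false. The flip made when a clause is treated thus gives this clause a secure literal. This literal remains secure unless its variable is released, and in that case the whole team is released. A clause which fails also has $k$ of its variables released. This settles the case of exposed clauses.

A clause which is never exposed has a secure literal at the start. It cannot lose the last one through a flip, because only variables which pass are flipped. It cannot lose it through a release, because it would then be exposed.
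\end{proof}

\begin{proof}[Proof of Claim \ref{subcrit}]
We reveal $F$ as the procedure runs. A step reveals which clauses of the set it examines are in $F$. A test reveals only whether $Q^0(v)\cap F$ is empty.

When $v$ is tested, all clauses of $Q^0(v)$ contain its true literal, which has been secure from the start. So $Q^0(v)$ is disjoint from all sets examined earlier, and from the clauses violated by $z$. If $v$ does not pass, this literal stays secure until $v$ is released, and $Q^0(v)$ is not examined again before then. Consequently, given the history, the clauses of unknown status are independent with probability $\lambda$, subject to one kind of conditioning. The disjoint sets $Q^0(v)$, for the unreleased variables which were tested and did not pass, must each meet $F$. Each of these events has probability at least $1-K^{-\kappa}\ge1/2$.

Stop the procedure if, at the end of a step, more than $yN$ variables are scheduled or more than $N/1000$ are not fresh. Let $\mathcal G$ be the event that this never happens. Until then,
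\[
\lambda|Q(v)|\le\lambda\binom{N-1+\lfloor yN\rfloor}{K-1}\le\kappa\ell+\frac12 .
\]
Each test therefore passes with conditional probability at least $K^{-\kappa}/2$. A clause with $k$ fresh variables fails with conditional probability at most $\exp(-K^{3\eps/4}/2)$.

Consider a step at $v$, and let $\mathcal E$ be the set of clauses it exposes. Its conditional law has density at most $2$ with respect to that of a $\lambda$-random subset of some set of clauses containing $v$. This set has size at most $(2\kappa\ell+1)/\lambda$. Thus $|\mathcal E|$ has conditional mean at most $5\ell$, and conditional second moment bounded in $N$.

Call a clause of $\mathcal E$ \emph{crowded} if at least $K/2$ of its variables other than $v$ are not fresh at the start of the step, or if it shares a variable other than $v$ with another clause of $\mathcal E$. The conditional mean number of crowded clauses is at most
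\[
2\lambda\,2^K\binom{N-1}{K-1}\,2^K\,1000^{-K/2}+o(1)\le2\ell e^{-2K}+o(1).
\]
Treating a clause changes the freshness of its own variables only. So a clause which is not crowded still has at least $K/2-1\ge k$ fresh variables when its turn comes. Each failure schedules at most $k^2$ variables. The conditional mean number of variables scheduled in the step is therefore at most
\[
k^2\Bigl(5\ell\exp(-K^{3\eps/4}/2)+2\ell e^{-2K}+o(1)\Bigr)\le\beta .
\]
By induction on $g$, the stopped procedure makes on average at most $\beta^gN$ steps in round $g$.

The stopped procedure makes $N$ steps in round $0$ and at most $yN$ steps afterwards. Apply Chebyshev's inequality to the martingales formed by the centered numbers of scheduled variables and of exposed clauses. W.h.p., at most $2\beta N+o(N)<yN$ variables are scheduled, and at most $5\ell yN+o(N)$ clauses are exposed after round $0$. The number of clauses violated by $z$ is w.h.p. $\rho N+o(N)$. Hence the number of variables which cease to be fresh is w.h.p. at most
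\[
k(\rho+5\ell y)N+yN+o(N)<N/1000,
\]
since $k\rho\le2\ell K^{-\eps/4}$. So w.h.p. the procedure is not stopped.
\end{proof}

\begin{proof}[Proof of Claim \ref{expand}]
Let $k\le s\le yN$ and $t=\lceil3s/(2k)\rceil$. The mean number of clauses with at least $k$ variables in a given set of size $s$ is at most $4^KN(s/N)^k$. The probability that some set of size $s$ has $t$ such clauses is at most
\[
\Bigl(\frac{eN}s\Bigr)^s\Bigl(\frac{e\,4^KN(s/N)^k}{t}\Bigr)^t\le\Bigl(8^K(s/N)^{k/3-1}\Bigr)^t\le(s/N)^{3s/8}.
\]
Here we used $s\le2kt/3$, and $y^{k/12-1}\le8^{-K}$, which holds because $kK^{\eps/3}\ge K^{1+\eps/12}$. The sum of these bounds over $s$ is $o(1)$.

So w.h.p. any $n\ge1$ lists cover $s>2kn/3$ variables. In particular $n\le N$. At least $2s-kn>kn/3$ of these variables lie in one list only, and therefore at least $n/3$ of the lists contain such a variable.
\end{proof}

\begin{proof}[Proof of Claim \ref{graph}]
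On average, at most $K^2\alpha$ clauses of $F$ meet a given clause. There are at most $4^n$ rooted plane trees with $n$ vertices. By considering spanning trees, the mean number of connected sets of $n$ clauses is therefore at most $NC_0^n$, with $C_0=C_0(K)$. A variable $v$ and two members of $B_r(v)$ either all coincide or lie in a connected set of at most $2r$ clauses. This gives the first assertion.

Call $(v_1,\dots,v_m)$ a \emph{chain} if $v_j\in B_4(v_i)$ exactly when $|i-j|\le1$. A chain lies in a connected set of at most $4m$ clauses, and a set of variables can be ordered into a chain in at most two ways. So the mean number of chains is at most $NC_1^m$, with $C_1=C_1(K)$. The law of $F$ is invariant under permutations of the variables. The mean number of increasing chains is thus at most $NC_1^m/m!=N^{-1+o(1)}$.

Suppose that the second assertion fails, and take a shortest increasing sequence with the same endpoints. It has more than $m$ terms. By minimality, its first $m$ terms form an increasing chain.
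\end{proof}

\section{Discussion and Conclusion}\label{disc}

To leading order in $K$, the whole range left undetected by $x$-satisfiability can be seen through distances alone, and no ultrametric pattern is forbidden below it. The price is the number of distinct distances. The two halves of the proof explain this number in matching ways. A level at distance $b/K$ has enough entropy to carry a free subcube of dimension about $N(\ln b)/K$, and every smaller pattern fits inside that subcube. Conversely, a forbidden pattern can descend from the scale $b/K$ to the scale $(\ln b)/K$ in one level. Reaching the scale $1/K$ thus takes $\ln^*K+O(1)$ levels.

Bresler and Huang \cite{BH} proved that low degree polynomial algorithms, in their sense, fail at every fixed $\kappa>\kappa^*$ when $K$ is large. By Theorem~\ref{depth}, every pattern of any fixed depth is still present at these densities, for $K$ large enough. In this model, the absence of ultrametric gaps of bounded depth in a single formula is therefore no guarantee that such algorithms succeed.

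Our results are asymptotic in $K$. They do not give the corrections to the leading terms, nor the existence of a sharp threshold at fixed $K$. The forbidden patterns have very many points, and we have not tried to reduce their size. Corollary~\ref{gen} concerns generators of well spread solutions, and is not a lower bound for the search of one solution. It would be interesting to locate the first forbidden pattern within $O(2^K/K)$. At that precision it could be compared with the reconstruction and rigidity thresholds, which are known to be distinct \cite{WYYZ}.

\end{document}
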